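# Symmetric Preference Optimization Has No Spurious Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric Preference Optimization (SymPO) handles noisy preferences with a non-convex loss. Its existing theory concerns exact minimizers of the population risk under instance-independent noise. We show that finding a minimizer is unnecessary. Over rewards clipped to a wide interval, every stationary point of the sigmoid objective ranks the actions correctly, even when each pair has its own unknown flip rate and sampling rate. We characterize the losses with this property: they are exactly the symmetric, strictly decreasing losses with rapidly decaying derivative. A quantitative version is independent of the number $n$ of actions and extends to finite, adversarially corrupted data. It gives policy improvement from $O(n)$ comparisons. When every pair is labeled once with a small flip rate, every stationary point places every action within $O(\log n)$ ranks of its true position. This is optimal, while DPO errs by order $\sqrt n$. Finally, gradient flow without clipping finds the true ranking from every initialization.

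## 1 Introduction

Nishimori, Zhang, Lodkaew and Sugiyama [1] proposed to replace the logistic loss of Direct Preference Optimization (DPO) [2] by a *symmetric* loss, for which $\ell(z)+\ell(-z)$ is constant. Their argument for this method, SymPO, has two parts. Label noise does not move the risk minimizer, and a rank-preserving reward improves the policy.

They leave finite samples and instance-dependent noise open. A third gap is more basic. The losses that performed well in their experiments are non-convex, so training can only be expected to find a stationary point. Exact minimization is a smoothed form of the NP-hard minimum feedback arc set problem. Results on classification also suggest pessimism: under instance-dependent noise, there is strong evidence that no efficient algorithm learns even a halfspace accurately [3, 4].

We prove that the pairwise sigmoid risk nevertheless has no bad stationary points. Under a symmetric loss, each pair pushes its better action up and its worse action down, in expectation, wherever the two currently lie. At a stationary point these pushes form a conserved flow across the range of rewards. Comparing the flow through two different cuts forces the actions into the right order.

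**Related Work.** The closest result is due to Diakonikolas, Kontonis, Tzamos and Zarifis [5]. They show that stationary points of a sigmoid loss recover a halfspace under bounded instance-dependent noise, if two-dimensional projections of the features have densities bounded above and below. Our setting has no feature geometry, and our argument uses only transitivity. See App. A for further discussion.

**Contributions.** 1) We determine exactly which losses have only rank-preserving stationary points (Theorem 1). 2) We bound the error of approximate stationary points independently of $n$ (Theorem 2). 3) We give finite-sample guarantees for all stationary points at once, and they are optimal on complete data (Theorems 3 and 4). 4) We prove global convergence without clipping (Theorem 5).

## 2 Preliminaries

### 2.1 Reward Modeling and Policy Optimization

As in [1], $\mathcal A$ is a finite set of $n\ge2$ actions and prompts are suppressed. The reference policy $\mu$ has full support, and $\mu_{\max}=\max_a\mu(a)$. Let $P(a,b)$ be the probability that one noisy sample records "$a$ beats $b$". The risk of a reward $r$ is
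$$R_\ell(r)=\sum_{a,b}P(a,b)\,\ell\big(r(a)-r(b)\big).$$
SymPO applies this risk to the implicit reward $\beta\log(\pi/\mu)$, so $r$ represents the policy $\pi_r\propto\mu e^{r/\beta}$.

A reward is *rank-preserving* if $r_{\rm true}(a)>r_{\rm true}(b)$ implies $r(a)>r(b)$. In that case $\pi_r$ improves on $\mu$, unless $r_{\rm true}$ is constant [1, Theorem 1].

### 2.2 Clipped Rewards and Stationary Points

Until Sec. 4.3 we optimize over $[0,\Lambda]^{\mathcal A}$. The reward model in the MNIST experiment of [1] is also clipped. For a policy, the constraint limits the oscillation of $\log(\pi/\mu)$ to $\Lambda/\beta$.

A point $r$ is *stationary* if $\partial R_\ell/\partial r(a)\ge0$ whenever $r(a)<\Lambda$, and $\partial R_\ell/\partial r(a)\le0$ whenever $r(a)>0$.

## 3 Instance-Dependent Noise and Symmetric Loss

### 3.1 Noise Model

**Assumption 1 (Correct majorities).** $P(a,b)>P(b,a)$ if and only if $r_{\rm true}(a)>r_{\rm true}(b)$.

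This holds if clean preferences favor the better action, every pair can be sampled, and each pair $\{a,b\}$ is flipped with its own probability $\varepsilon_{ab}<1/2$. We require neither the Bradley–Terry model nor any relation among the $\varepsilon_{ab}$.

### 3.2 The Losses with a Benign Landscape

**Definition 1 (Benign loss).** A loss is *benign* if, for every $\mathcal A$, $r_{\rm true}$ and $P$ satisfying Assumption 1, and for all sufficiently large $\Lambda$, every stationary point is rank-preserving.

**Theorem 1 (Characterization).** *Let $\ell$ be continuously differentiable, nonincreasing, and convex on $[0,\infty)$, with $\ell'(0)<0$. Then $\ell$ is benign if and only if*

1. *$\ell$ is symmetric,*
2. *$\ell'<0$ everywhere, and*
3. *$\ell'(2z)/\ell'(z)\to0$ as $z\to\infty$.*

The proof is in App. B.1. Table 1 applies the theorem. The ramp loss is not differentiable, but two reversed actions in its flat region are plainly stationary.

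**Table 1.** Benign and non-benign losses.

| Loss | Symmetric | $\ell'<0$ | Condition 3 | Benign |
|---|---|---|---|---|
| Logistic, exponential | No | Yes | Yes | No |
| Unhinged, $-\arctan z$ | Yes | Yes | No | No |
| Ramp | Yes | No | – | No |
| **Sigmoid** | Yes | Yes | Yes | **Yes** |

**Remark 1.** For the logistic loss, the proof gives three actions whose unconstrained global risk minimizer reverses a pair. Thus Theorem 2 of [1], which derives rank preservation from classification calibration alone, fails as stated. The differences $r(a)-r(b)$ cannot be optimized separately for each pair, an obstruction known in ranking [6, 7].

## 4 Theoretical Analysis

From now on $\ell(z)=1/(1+e^z)$ and Assumption 1 holds. Fix a linear order $>$ on $\mathcal A$ that agrees with $r_{\rm true}$, breaking ties arbitrarily. A pair $a>b$ is *misordered* if $r(a)\le r(b)$. A *cut* $(L,H)$ splits this order into a lower part $L$ and a higher part $H$.

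**Definition 2 (Ranking error).**
$$\operatorname{err}(r)=\max_{(L,H)}\ \min\big\{\mu(E):\ r(b)>r(a)\text{ for all }b\in H\setminus E,\ a\in L\setminus E\big\}.$$

Small error means that $r$ separates good from bad actions at every quality threshold, apart from a small exceptional set.

**Signal and residual.** Choose $M\ge1$ with $P(a,b)+P(b,a)\le M\mu(a)\mu(b)$ for $a\ne b$. If both actions are drawn independently from $\mu$, then $M=2$ works. Put
$$w(a,b)=\frac{P(a,b)-P(b,a)}{M\mu(a)\mu(b)}\in[-1,1].$$
For $0\le\rho<1$, the weakest signal at rank distance above $\rho$ is
$$\gamma(\rho)=\min\big\{w(a,b):\ a>b,\ \mu(\{c:b\le c\le a\})>\rho\big\}.$$
Write $\gamma_\Lambda=\gamma(1/(8\Lambda))$. The condition $\gamma(0)\ge\gamma>0$ combines Massart's noise condition with coverage.

Let $k(z)=-4\ell'(z)=\operatorname{sech}^2(z/2)$. Since $k$ is even,
$$\frac{\partial R_\ell}{\partial r(a)}=-\frac M4\mu(a)F(a),\qquad F(a)=\sum_b\mu(b)\,w(a,b)\,k\big(r(a)-r(b)\big).$$
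The *residual* vanishes exactly at stationary points:
$$\delta(r)=\sum_{r(a)<\Lambda}\mu(a)F(a)_++\sum_{r(a)>0}\mu(a)F(a)_-.$$

### 4.1 Every Stationary Point Is Nearly Optimal

**Theorem 2 (Dimension-free landscape).** *Let $\Lambda\ge1$ and $r\in[0,\Lambda]^{\mathcal A}$. Suppose that $r$ is stationary, or that $\mu_{\max}\le1/(8\Lambda)$ and $\delta(r)\le\gamma_\Lambda/(2000\Lambda^2)$. Then for every $\rho$,*
$$\operatorname{err}(r)\le2\rho+\frac{48}{\gamma(\rho)\Lambda}.\tag{1}$$

Under Massart noise the error is at most $48/(\gamma\Lambda)$, whatever the number of actions.

**Proof Sketch.** Let $\Phi$ be the total force on the actions clipped at $\Lambda$. Fix a cut and levels $s\le t$. Consider the low actions above $s$ together with the high actions above $t$. The force on this set equals $\Phi$, and it can be supplied only by low actions near $s$ or high actions near $t$. One of these two groups therefore has mass of order $\sqrt\Phi$.

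Consequently, in every misordered pair across the cut, one member sits close to mass $\sqrt\Phi$ from the other side. The total force across the cut is at most $\Phi$, so such actions have mass $O(\sqrt\Phi/\gamma)$. Taking $s=t$ shows that every level carries mass of order $\sqrt\Phi$, whence $\sqrt\Phi=O(1/\Lambda)$. App. B.2 gives the proof.

**Remark 2 (Overparameterized models).** Suppose $r=r_\theta$ and the Jacobian of $\theta\mapsto r_\theta$ has rank $n$. By the chain rule, a KKT point in $\theta$ under the clipping constraints is stationary in $r$. Our results on stationary points therefore apply to it.

### 4.2 Finite Samples and Policy Improvement

The empirical risk replaces $P$ by observed frequencies. We write $\hat w,\hat F,\hat\delta$ for the resulting quantities.

**Theorem 3 (Empirical landscape).** *There is an absolute constant $c>0$ with the following property. Draw $N=mn$ independent samples, where $m\ge2$, and put $\nu=(\log m)/m$. An adversary may then replace any $\alpha N$ of them. Let $1\le\Lambda\le1/(8\mu_{\max})$, and assume either*

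1. *$\gamma(0)\ge\gamma$ and $\nu/\gamma+\alpha\le c\gamma/\Lambda^2$, or*
2. *$\sqrt\nu+\alpha\le c\gamma_\Lambda/\Lambda^2$.*

*With probability at least $1-e^{-n}$, every $r\in[0,\Lambda]^{\mathcal A}$ with $\hat\delta(r)\le c\gamma_\Lambda/\Lambda^2$ satisfies (1).*

In the first case, the largest permitted $\Lambda$ gives
$$\operatorname{err}(r)=O_\gamma\Big(\sqrt{\tfrac nN\log\tfrac Nn}+\sqrt\alpha+\mu_{\max}\Big).$$
The second case allows the signal to vanish near ties, as it does under the Bradley–Terry model.

Let $D=\max_a\sum_b\mu(b)|\hat w(a,b)|$. From any initialization, projected gradient descent reaches the required residual within $O(1+D\Lambda^4/\gamma_\Lambda^2)$ steps.

**Corollary 1 (Policy guarantees).** *Let $r$ be as in case 1 of Theorem 3, and let $r_{\rm true}$ take values in $[0,1]$.*

1. *Draw $j$ actions from $\mu$ and select one maximizing $r$. Its expected true reward is within $48j/(\gamma\Lambda)$ of that of the best of the $j$.*
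2. *Put $\lambda=\Lambda/\beta$ and $\Delta=\mathbb E_{a,b\sim\mu}|r_{\rm true}(a)-r_{\rm true}(b)|$. If $\Lambda\ge\Lambda_0(\gamma,\lambda,\Delta)$, then, for an absolute $c'>0$,*
$$\mathbb E_{\pi_r}r_{\rm true}-\mathbb E_\mu r_{\rm true}\ge c'\lambda e^{-\lambda}\sqrt\gamma\,\Delta^2.$$

For a diffuse reference policy, a constant number of comparisons per action thus gives a constant improvement. These statements are proved in App. B.3.

On complete data, a local argument controls every single action.

**Theorem 4 (Optimal accuracy on complete data).** *For every $\gamma\in(0,1]$ there are $\eta_0>0$ and $C$ with the following property. Label every pair equally often, and let $\hat w(a,b)\in[-1,1]$ be the average label in favor of $a$. Call a pair $a>b$* faulty *if $\hat w(a,b)<\gamma$. Suppose that pairs are faulty independently, each with probability at most $\eta_0$.*

*With probability at least $1-1/n$, for every $1\le\Lambda\le n/(C\log n)$ and every empirical stationary point, each action is misordered with at most $Cn/\Lambda$ others.*

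Taking $\gamma=1$ covers one label per pair, with pair-dependent error rates below an absolute constant. By Hoeffding's inequality, error rates up to any $\eta<1/2$ are covered by $O_\eta(1)$ labels per pair. The largest $\Lambda$ gives displacement $O(\log n)$, which no algorithm can improve under a constant flip rate [8]. The proof is in App. B.4.

**Remark 3 (Separation from DPO under symmetric noise).** The logistic loss equals $\log(2\cosh(z/2))-z/2$. With one label per pair, the sum of the even parts is invariant under permuting the rewards. An exchange argument then shows that an action with more wins receives at least as much reward at any minimizer.

Under a fixed flip rate in $(0,1/2)$, take two actions at rank distance at most $\sqrt n$. Their difference in wins has mean $O(\sqrt n)$ and variance $\Theta(n)$. By the central limit theorem they are misordered with constant probability. DPO therefore misorders an average action with $\Omega(\sqrt n)$ others. The same holds for rDPO [9], which only rescales the linear term.

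### 4.3 Global Convergence without Clipping

Consider the population gradient flow $\dot r=F$ on $\mathbb R^{\mathcal A}$. For uniform $\mu$, this is gradient flow on the logits of a softmax policy, up to a change of time scale. Starting from $r=0$ means starting from the reference policy.

**Theorem 5 (Global convergence).** *Suppose $\gamma(0)\ge\gamma>0$.*

1. *From every initialization, $r_t$ is rank-preserving for all sufficiently large $t$.*
2. *If $r_0=0$ and $t\ge1$, the misordered pairs at time $t$ have $\mu\otimes\mu$-mass at most $C_\gamma\big(t^{-1/18}+\mu_{\max}^{1/6}\big)$.*

The proof is in App. B.5. We have not optimized the exponents.

## 5 Concluding Remarks

The non-convexity of SymPO with the sigmoid loss is harmless in the finite-action setting of [1], including with finite samples and instance-dependent noise. Symmetry is necessary for this, and the tail of the loss decides whether it is sufficient.

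**Limitations and Future Work.** The model must be able to vary each reward separately. With prompts, the theorems apply prompt by prompt under the same condition. Some such condition is needed, since linear rewards shared across prompts contain the hard problem of [3, 4]. Theorem 3 has rate roughly $\sqrt{n/N}$, whereas the minimax rate in normalized Kendall distance is $n/N$ [10]. We do not know whether Theorem 4 extends to sparse data.

## A Related Work

**Loss functions.** The robustness of symmetric losses at their global minimizers is studied in [11, 12]. Consistency of pairwise surrogates is studied in [6, 7] and, for preference optimization, in [13]. Theorem 1 concerns all stationary points.

**Noisy sorting.** Displacement $O(\log n)$ was first obtained by Braverman and Mossel [14], and faster dedicated algorithms followed [8]. The new content of Theorem 4 is that every stationary point of one smooth objective attains it.

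**Techniques.** Viewing comparisons as edge flows is standard [15]. Benign landscapes for another pairwise objective appear in synchronization [16]. The norm comparison in App. B.5 is the classical perceptron argument.

## B Proofs

### B.1 Proof of Theorem 1

Write $\kappa=-\ell'$ and $f(a)=-\partial R_\ell/\partial r(a)$. The forces $f(a)$ sum to zero.

**Sufficiency.** Here $\kappa$ is even and positive, and it decreases to zero on $[0,\infty)$. We have
$$f(a)=\sum_bW(a,b)\,\kappa(r(a)-r(b)),\qquad W(a,b)=P(a,b)-P(b,a).$$
The sum of $|W|$ over unordered pairs is at most 1. Assume $r_{\rm true}$ is not constant, and let $\omega$ be the least positive value of $W$.

Let $r$ be stationary and let $\Phi$ be the total force on $\{r=\Lambda\}$. Every set has total force at most $\Phi$. For $0\le s<\Lambda$, the set $\{r>s\}$ has total force exactly $\Phi$. Only pairs that leave a set contribute to its total force.

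Let $g$ be the least value of $|r(a)-r(b)|$ over pairs with different true rewards. A superlevel set of $r_{\rm true}$ separating a minimizing pair gives $\Phi\ge\omega\kappa(g)$. Some open subinterval of $(0,\Lambda)$ of length $\Lambda/(n+1)$ contains no value of $r$, so $\Phi\le\kappa(\Lambda/(n+1))$. Hence $g\to\infty$ as $\Lambda\to\infty$, uniformly in $r$. For large $\Lambda$ we therefore have $g>0$ and $\kappa(2g)<\omega\kappa(g)$.

List the actions by increasing $r$ and split the list into maximal runs of equal true reward. Consecutive runs are at least $g$ apart. Suppose a run is worse than the preceding one, and take $s$ between them. Pairs from these two runs contribute negatively to the force on $\{r>s\}$. All other pairs across $s$ are at least $2g$ apart. Thus $\Phi\le\kappa(2g)$, a contradiction. So $r$ is rank-preserving.

**Necessity.** We specify $P$ up to normalization, and unlisted entries are zero.

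*Case 1: some $z>0$ has $\kappa(-z)=0$ or $\kappa(-z)<\kappa(z)$.* Take two actions, with $a$ better than $b$. Set $P(a,b)=1$ and choose $P(b,a)\in[0,1)$ with $P(b,a)\kappa(z)=\kappa(-z)$. Both forces vanish at $r(a)=0$, $r(b)=z$.

Outside Case 1, the function $h(z)=\kappa(z)/\kappa(-z)$ maps $[0,\infty)$ continuously into $[0,1]$, and $h(0)=1$.

*Case 2: $h\not\equiv1$.* Choose $0<z<z'$ with $h(z),h(z')\in(0,1)$. Take actions $1,2,3$ of increasing true reward and $r=(0,z',z)$. Set $P(2,1)=P(3,1)=1$, $P(3,2)=\varepsilon$, and
$$P(1,3)=\frac{\kappa(z)+\varepsilon\kappa(z-z')}{\kappa(-z)},\qquad P(1,2)=\frac{\kappa(z')-\varepsilon\kappa(z-z')}{\kappa(-z')}.$$
For small $\varepsilon>0$ both values lie in $(0,1)$, so Assumption 1 holds. The forces on 2 and 3 vanish, and hence so does the force on 1. Yet $r(2)>r(3)$.

*Case 3: $h\equiv1$.* Conditions 1 and 2 hold. If condition 3 fails, there is $\varepsilon>0$ with $\kappa(2z)>2\varepsilon\kappa(z)$ for arbitrarily large $z$. Take actions $1,\dots,4$ of increasing true reward. Set $P(2,1)=P(4,3)=1$, and $P(i,j)=\varepsilon$ for the other pairs $i>j$.

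Put $\Lambda=3z$ and $r=(0,\Lambda-u,u,\Lambda)$ with $u\in[0,z]$. Then $f(1)\le0\le f(4)$ and
$$f(2)=-f(3)=\kappa(\Lambda-u)-\varepsilon\kappa(\Lambda-2u)-\varepsilon\kappa(u).$$
This is positive at $u=z$. Either it is nonnegative at $u=0$, or it has a zero in $(0,z)$. Both alternatives give a stationary point with $r(2)>r(3)$. ∎

### B.2 The Two-Threshold Cut

We use $k(0)=1$, $\int k=4$, $|k'|\le\min(k,1/2)$, and
$$k(u+v)\le k(u)k(v)\qquad(u,v\ge0).$$
The last inequality follows from the addition formula for $\cosh$. For sets of actions define
$$J(A,B)=\sum_{a\in A,\,b\in B}\mu(a)\mu(b)w(a,b)k(r(a)-r(b)),\qquad x_A(s)=\sum_{a\in A}\mu(a)k(r(a)-s).$$
Let $K(A,B)$ be $J(A,B)$ with $w$ replaced by 1. By antisymmetry, $F(S):=\sum_{a\in S}\mu(a)F(a)=J(S,S^c)$. If $r\ge t$ on $A$ and $r\le s$ on $B$, with $s\le t$, then
$$K(A,B)\le x_A(t)\,x_B(s).\tag{2}$$

Fix a cut and $s\le t$. Put $L^+=L\cap\{r>s\}$ and $H^+=H\cap\{r>t\}$. Let $L^-,H^-$ be the remaining parts of $L,H$. Then
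$$F(L^+\cup H^+)=J(L^+,L^-)+J(H^+,H^-)+J(H^+,L^-)-J(H^-,L^+).\tag{3}$$
By (2),
$$\begin{aligned}K(L^+,L^-)+K(H^+,H^-)+K(H^+,L^-)&\le\big(x_{L^+}(s)+x_{H^+}(t)\big)\big(x_{L^-}(s)+x_{H^-}(t)\big)\\&\le\tfrac14\big(x_L(s)+x_H(t)\big)^2.\end{aligned}\tag{4}$$

Theorem 2 is the case $\hat w=w$, $\xi=0$ of the following lemma.

**Lemma 1.** *Let $\hat w$ be antisymmetric and $\Lambda\ge1$. Suppose that at $r\in[0,\Lambda]^{\mathcal A}$:*

- *$\hat J(A,B)\le2K(A,B)+\xi$ for all disjoint $A,B$;*
- *$\hat J(A,B)\ge\frac12J(A,B)-\xi$ whenever $a>b$ for all $a\in A$, $b\in B$.*

*If $\hat\delta=\xi=0$, or if $\mu_{\max}\le1/(8\Lambda)$ and $\hat\delta+\xi\le\gamma_\Lambda/(2000\Lambda^2)$, then (1) holds.*

*Proof.* Assume $\gamma(\rho)>0$, since otherwise (1) is vacuous. Put $\Phi=\sum_{r(a)=\Lambda}\mu(a)\hat F(a)_+$. Every set $S$ has $\hat F(S)\le\Phi+\hat\delta$. If $S$ contains $\{r=\Lambda\}$ and avoids $\{r=0\}$, then $\hat F(S)\ge\Phi-\hat\delta$. The upper bound gives, for every cut,
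$$J(H,L)\le2(\Phi+\hat\delta+\xi).\tag{5}$$

Let $H_\rho=\{b\in H:\mu(\{c\in H:c\le b\})>\rho\}$. Then $\mu(H\setminus H_\rho)\le\rho$, and $w\ge\gamma(\rho)$ on $H_\rho\times L$. Define $L_\rho$ symmetrically.

*Step 1: $\Phi>0$ and $\hat\delta+4\xi\le\Phi/2$.* If $\hat\delta=\xi=0$, this follows from (5), because some cut has $J(H,L)>0$.

Otherwise, take a unit interval of reward values with mass $p\ge1/(2\Lambda)$, which exists by pigeonhole. Since $\mu_{\max}\le p/4$, some cut gives $L$ mass in $[p/4,p/2]$ within this interval. Then $H_{1/(8\Lambda)}$ has mass at least $p/4$ there, so
$$J(H,L)\ge\gamma_\Lambda k(1)p^2/16\ge\gamma_\Lambda p^2/25\ge\gamma_\Lambda/(100\Lambda^2).\tag{6}$$
With (5), this gives $\Phi\ge9(\hat\delta+\xi)$, proving the claim.

*Step 2.* Apply (3) to $\hat w$, with $0\le s\le t<\Lambda$. By (4) and the hypotheses,
$$\Phi-\hat\delta\le\tfrac12\big(x_L(s)+x_H(t)\big)^2+4\xi.$$
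By Step 1 and continuity,
$$x_L(s)+x_H(t)\ge\sqrt\Phi\qquad(0\le s\le t\le\Lambda).\tag{7}$$
Setting $s=t$ and integrating gives $\sqrt\Phi\le4/\Lambda$.

*Step 3.* Let $E_H=\{b\in H_\rho:x_L(r(b))\ge\sqrt\Phi/2\}$. By (5) and Step 1,
$$\gamma(\rho)\,\mu(E_H)\sqrt\Phi/2\le J(H,L)\le3\Phi.$$
Hence $\mu(E_H)\le24/(\gamma(\rho)\Lambda)$. The same bound holds for $E_L=\{a\in L_\rho:x_H(r(a))\ge\sqrt\Phi/2\}$.

Suppose $b\in H_\rho\setminus E_H$ and $a\in L_\rho\setminus E_L$ had $r(b)\le r(a)$. Then $s=r(b)$ and $t=r(a)$ would violate (7). This proves (1). ∎

### B.3 Finite Samples

**Proof of Theorem 3.** For small $c$, either condition implies $\Lambda\le m$. Fix $r$ and disjoint $A,B$. Before corruption, $M\hat J(A,B)$ is an average of $N$ independent variables in $[-1,1]$. They have mean $MJ(A,B)$ and second moment at most $MK(A,B)$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
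$$|\hat J-J|\le\sqrt{2Ku/N}+2u/N.$$

Take a union bound over the $3^n$ pairs $(A,B)$ and over a grid of rewards of spacing $1/m$. The grid has at most $(m^2+2)^n$ points, so $u=Cn\log m$ gives failure probability at most $e^{-n}$. Rounding to the grid changes $J,\hat J,K$ by $O(1/m)$. Corruption changes $\hat J$ by at most $2\alpha$. Thus, for all $r,A,B$,
$$|\hat J-J|\le C\big(\sqrt{K\nu}+\nu\big)+2\alpha.$$

In case 1, use $C\sqrt{K\nu}\le\gamma K/2+C^2\nu/(2\gamma)$. Since $J\ge\gamma K$ when $A$ lies above $B$, Lemma 1 applies with $\xi=O(\nu/\gamma+\alpha)$. In case 2, use $K\le1$ and $\xi=O(\sqrt\nu+\alpha)$. ∎

**Number of gradient steps.** The empirical risk multiplied by $4/M$ takes values in $[0,4]$. In $L^2(\mu)$ it has gradient $-\hat F$ and is $D$-smooth, because $|k'|\le1/2$. A projected step $r\mapsto r^+$ of size $1/D$ lowers it by at least $\frac D2\|r^+-r\|^2$. The projection condition gives $\hat\delta(r^+)\le2D\|r^+-r\|$. Hence one of the first $T$ iterates has residual at most $\sqrt{32D/T}$.

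**Proof of Corollary 1.** Let $e_0=48/(\gamma\Lambda)$. For $y\in[0,1]$, consider the cut with $H=\{r_{\rm true}>y\}$ and its exceptional set $E$, of mass at most $e_0$. If some candidate lies in $H$ and the selected one does not, then some candidate lies in $E$. This has probability at most $je_0$. Integrating over $y$ proves part 1.

For independent $a,b\sim\mu$, the same integration shows that misordered pairs contribute at most $2e_0$ to $\Delta$. By (6) and $J(H,L)\le3\Phi\le48/\Lambda^2$, every unit interval has mass at most $35/(\sqrt\gamma\Lambda)$. With $u=\sqrt\gamma\Delta/280$, it follows that
$$\Pr\big(|r(a)-r(b)|\le u\Lambda\big)\le\Delta/4+35/(\sqrt\gamma\Lambda).$$
For large $\Lambda$, correctly ordered pairs more than $u\Lambda$ apart therefore contribute at least $\Delta/2$ to $\Delta$. With $Z=\mathbb E_\mu e^{r/\beta}\in[1,e^\lambda]$, the improvement equals
$$\frac1{2Z}\,\mathbb E\Big[\big(e^{r(a)/\beta}-e^{r(b)/\beta}\big)\big(r_{\rm true}(a)-r_{\rm true}(b)\big)\Big]\ge\frac{u\lambda\Delta/2-2e^\lambda e_0}{2Z}.$$
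If $\Delta>0$, this is at least $u\lambda\Delta e^{-\lambda}/8$ for large $\Lambda$. The case $\Delta=0$ is trivial. ∎

### B.4 Proof of Theorem 4

Let $r$ be stationary. Let $X\ge n/(2\Lambda)$ be the largest number of actions with rewards in one closed unit interval. In this proof we replace $\mu$ by mass $1/X$ on every action. Then $x_{\mathcal A}\le6$. Let $w$ be $\hat w$ with each faulty value replaced by $\gamma$, extended antisymmetrically. Let $\Phi=\hat F(\{r=\Lambda\})\ge0$.

We choose constants in the order $\tau_0,\tau,B,T,\varepsilon$, all depending only on $\gamma$. The constant $T$ exceeds the length of every interval used below. We write $o(1)$ for a term of size $O(\varepsilon T)$, which is negligible because $\varepsilon$ is chosen last.

**Randomness.** Take $\eta_0=\varepsilon^2/(4e)$ and $C$ large. With probability at least $1-1/n$, the following hold for all $X\in[(C/2)\log n,n]$.

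- **(a)** Any two sets of size at most $X$ span at most $\varepsilon X^2$ faulty ordered pairs.
- **(b)** Each action has at most $\varepsilon X$ faulty partners in any interval of the true order with at most $X/\varepsilon$ elements.

Indeed, the binomial tails are at most $2^{-\varepsilon X^2/2}$ and $2^{-\varepsilon X}$. For each $X$ there are at most $(n+1)^{2X}$ and $n^3$ events, respectively.

By (a) and the exponential decay of $k$, the faulty pairs whose reward segment meets a given interval of length $T$ have total $K$-weight $o(1)$.

**Local inequalities.** Every pair in (3) has a segment meeting $[s,t]$. Hence (4) gives
$$\Phi\le\big(x_L(s)+x_H(t)\big)^2+o(1)\qquad(0\le s\le t\le\Lambda,\ t-s\le T).\tag{8}$$
In particular, $\Phi=O(1)$.

Put $\Phi_L(s)=J(L\cap\{r>s\},L\cap\{r\le s\})$. It vanishes outside $[0,\Lambda)$, and $|\Phi_L(s)|\le x_L(s)^2$. For $L'=L\cap\{s<r\le t\}$ we have
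$$F(L')=\Phi_L(s)-\Phi_L(t)-J(H,L').$$
Stationarity gives $\hat F(L')\ge-\Phi\mathbf 1\{s<0\}$. Therefore, for real $s<t\le s+T$,
$$J(H,L')\le\Phi_L(s)-\Phi_L(t)+\Phi\mathbf 1\{s<0\}+o(1).\tag{9}$$

Call a level $u\in\mathbb R$ *$\tau$-mixed* for the cut if $x_L(u),x_H(u)\ge\tau$. Choose $d(\tau)$ so that actions at distance at least $d(\tau)$ contribute at most $\tau/2$ to $x_{\mathcal A}$. Within that distance of a $\tau$-mixed level $u$, both $L$ and $H$ have mass at least $\tau/2$. So
$$J\big(H,L\cap\{|r-u|<d(\tau)\}\big)\ge c(\tau):=\gamma\,k(2d(\tau))\,\tau^2/4.\tag{10}$$
The right side of (9) is $O(1)$. Summing (10) over disjoint neighborhoods yields $B=B(\tau)$ such that every interval of length $B$ contains a level that is not $\tau$-mixed.

At such a level, $|\Phi_L(s)|\le\Phi+12\tau+o(1)$. This is clear if $x_L(s)<\tau$ or $s\notin[0,\Lambda)$. Otherwise $x_H(s)<\tau$, and we use $\Phi=\hat F(\{r>s\})$, bounding the pairs that involve $H$ by (2).

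**Step 1: the flow is large.** Take a densest unit interval, and a cut giving both sides mass at least $1/3$ in it. Apply (9) to unmixed levels on either side of this interval:
$$\gamma k(1)/9\le3\Phi+24\tau+o(1).$$
For small $\tau$ we get $\Phi\ge\gamma/40$. By (8), every cut satisfies
$$x_L(s)+x_H(t)\ge c_1:=\sqrt\gamma/7\qquad(0\le s\le t\le\Lambda,\ t-s\le T).\tag{11}$$
Integrating over $s=t$ gives $X\le4n/(c_1\Lambda)$.

**Step 2: each cut has one transition.** Let $\tau_0=\gamma c_1/20$. Require also that $\tau\le\tau_0e^{-d(\tau_0)}$ and $4\tau^2<c(\tau_0)$. Call $s\in[0,\Lambda]$ *high* if $x_L(s)<\tau$, and *low* if $x_H(s)<\tau$. We claim that if $s$ is high, then $x_L<\tau_0$ on $[s,\Lambda]$.

If $s+B+1\le\Lambda$, choose an unmixed $t\in[s+1,s+B+1]$. By (11), $t$ is high. Otherwise put $t=\Lambda+d(\tau_0)$.

Suppose $x_L(u)=\tau_0$ for some $u\in[s,\min(t,\Lambda)]$. By (11), $u$ is $\tau_0$-mixed. It lies at distance at least $d(\tau_0)$ from both $s$ and $t$, by $|x_L'|\le x_L$ and the choice of $t$. Now (9) and (10) give $c(\tau_0)\le2\tau^2+o(1)$, a contradiction. Repeating from $t$ proves the claim. By symmetry, if $s$ is low, then $x_H<\tau_0$ on $[0,s]$.

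Let $\bar s$ be the Lebesgue measure of $\{s\in[0,\Lambda]:x_L(s)>x_H(s)\}$. High levels are at least $\bar s$, and low levels are at most $\bar s$. Every subinterval of $[0,\Lambda]$ of length $B$ contains a high or a low level. Thus, for $u\in[0,\Lambda]$,
$$u>\bar s+B\ \Rightarrow\ x_L(u)<\tau_0,\qquad u<\bar s-B\ \Rightarrow\ x_H(u)<\tau_0.\tag{12}$$

**Step 3: no action strays.** Let $\bar r(a)$ be the value of $\bar s$ for the cut $L=\{b:b\le a\}$. It is nondecreasing in $a$. Call $a$ *stray* if $|r(a)-\bar r(a)|>B$. We may assume $1/X\le\tau_0$.

If $r(a)>\bar r(a)+B$, then $\hat F(a)\ge0$, whereas (11) and (12) give
$$F(a)\le\tau_0-\gamma(c_1-\tau_0)\le-18\tau_0.$$
If $r(a)<\bar r(a)-B$, then similarly $\hat F(a)\le0$ and $F(a)\ge17\tau_0$. Since $|w-\hat w|\le2$, the faulty partners of a stray action $a$ contribute at least $8\tau_0$ to $x_{\mathcal A}(r(a))$.

Let $I$ consist of the actions whose cuts are $\tau_0$-mixed at level $r(a)$. It is an interval of the true order. Actions outside $I$ contribute at most $2\tau_0+1/X\le3\tau_0$ to $x_{\mathcal A}(r(a))$. So $a$ has at least $5\tau_0X>\varepsilon X$ faulty partners in $I$, and (b) gives $|I|>X/\varepsilon$.

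By (12), every $b\in I$ has $|\bar r(b)-r(a)|\le B$. Those that are not stray have rewards within $2B$ of $r(a)$, so there are at most $(4B+1)X$ of them. Hence at least $X/(2\varepsilon)$ stray actions have $\bar r$ within $B$ of $r(a)$.

Suppose that $Z$ of the intervals $[j,j+1)$ contain the reward of a stray action. Then there are at most $ZX$ stray actions. Apply the last conclusion to one stray action from each such interval. Each action is counted at most $2B+2$ times, so
$$ZX/(2\varepsilon)\le(2B+2)ZX.$$
For small $\varepsilon$ this forces $Z=0$.

Thus $r$ is within $B$ of a nondecreasing function. Misordered actions have rewards at most $2B$ apart. Each action is therefore misordered with at most $(4B+1)X=O_\gamma(n/\Lambda)$ others. ∎

### B.5 Proof of Theorem 5

Norms are in $L^2(\mu)$. Put $G=\|F\|$. Since $\frac d{dt}R_\ell=-\frac M4G^2$, we have $\int_0^\infty G^2\le4$. Every cut satisfies $J(H,L)=F(H)\le G$.

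**Part 1.** The function $G$ is Lipschitz in time, so $G\to0$. Hence $J(H,L)\to0$ for every cut, and all pairwise gaps tend to infinity. The order induced by $r_t$ is thus eventually constant.

Suppose two adjacent actions in this order are misordered, and let $S$ be the set of actions above their gap $g$. Every other pair across this gap has kernel value at most $k(g)k(g_{\min})=o(k(g))$, where $g_{\min}$ is the smallest gap. So $F(S)<0$ eventually, and $\sum_{a\in S}\mu(a)r_t(a)$ eventually decreases. But this sum tends to $+\infty$, because $\mathbb E_\mu r_t$ is constant and $g\to\infty$. This is a contradiction.

**Part 2.** Constants may depend on $\gamma$. Put $\eta=\mu_{\max}$ and $T=\min(t,\eta^{-3})$. Let $p_j=\mu(r\in[j,j+1))$ and $Q=\sum_jp_j^2$. Note that $\sum_jp_jp_{j+i}\le Q$ for every $i$.

*The rewards spread out.* Let $q(a)=\mu(\{b:b\le a\})$ and $V=\langle r,q\rangle\le\|r\|$. If $p_j\ge8\eta$, split the actions in that interval by true rank into three groups of mass at least $p_j/4$. The outer groups contribute at least $cp_j^3$ to $\dot V$, and no pair contributes negatively. Therefore
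$$Q^2\le\sum_jp_j^3\le C(\dot V+\eta^2).$$
Also
$$\tfrac d{dt}\|r\|^2\le\mathbb E\big[k(r(a)-r(b))\,|r(a)-r(b)|\big]\le CQ.$$
The average $\bar Q$ over $[0,T]$ thus satisfies $\bar Q^2\le C\big(\sqrt{\bar Q/T}+T^{-2/3}\big)$. Consequently
$$\bar Q\le CT^{-1/3},\qquad\int_0^TJ(H,L)\le\|r_T\|\le CT^{1/3}.$$

*Inversions stay short.* For a cut, let
$$\Psi=\sum_{a\in L,\,b\in H}\mu(a)\mu(b)\big(r(a)-r(b)\big)_+.$$
At almost every time, by (2) and $w\ge0$ on $H\times L$,
$$\begin{aligned}\dot\Psi&=\sum_{b\in H}\mu(b)F\big(L\cap\{r>r(b)\}\big)-\sum_{a\in L}\mu(a)F\big(H\cap\{r<r(a)\}\big)\\&\le\sum_{b\in H}\mu(b)x_L(r(b))^2+\sum_{a\in L}\mu(a)x_H(r(a))^2\\&\le C\,J(H,L)\max_jp_j.\end{aligned}$$
Splitting a densest interval as in (6) gives $\max_jp_j\le C(\sqrt G+\eta)$. By Cauchy–Schwarz and $J(H,L)\le G$, throughout $[0,T]$ we have
$$\Psi\le C\Big(\int_0^TJ(H,L)\Big)^{1/2}\Big(\int_0^TG^2\Big)^{1/2}+C\eta T^{1/3}\le CT^{1/6}.$$

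*Conclusion.* Choose $t_0\le T$ with $Q\le CT^{-1/3}$. Put $h=T^{-1/18}$ and $d=T^{5/18}$. Divide the true order into $O(1/h)$ consecutive blocks of mass at most $2h$. At time $t_0$, a misordered pair is of one of three kinds.

- It lies within one block. These pairs have mass $O(h)$.
- Its rewards differ by at most $d$. These pairs have mass $O(dQ)=O(h)$.
- It crosses a block boundary and its rewards differ by more than $d$. By the bound on $\Psi$, these pairs have mass $O(T^{1/6}/(hd))=O(h)$.

Let $\mathcal L(r)=\sum_{a>b}\mu(a)\mu(b)w(a,b)\ell(r(a)-r(b))$. Since $\ell(z)\le\mathbf 1\{z\le0\}+e^{-|z|}$, we get $\mathcal L(r_{t_0})\le C(h+Q)\le Ch$.

The function $\mathcal L$ differs from $R_\ell/M$ by a constant, so it is nonincreasing along the flow. The misordered pairs at time $t$ have mass at most $2\mathcal L(r_t)/\gamma\le Ch$. Finally, $h\le t^{-1/18}+\eta^{1/6}$. ∎
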